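# On the optimal summability of the temperature in the multi-dimensional thermistor problem with controls in coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the thermistor system in which the potential solves a $p(x)$-Laplace equation with $p=\sigma(\theta)\in[\alpha,\beta]$, and the temperature $\theta$ is the duality solution of a heat equation whose conductivity matrix is a $BV$-control. Let $N\ge3$ and $\beta>2$. We show that the exponents $N/(N-2)$ and $N/(N-1)$, which limit the summability of $\theta$ and $\nabla\theta$ in the $L^1$-theory, can be replaced by $s/(s-2)$ and $s/(s-1)$, where $s=\min\{N,\beta,(N-1)\alpha/(\alpha-1)\}$. Our main result is that these thresholds are optimal whenever $\alpha<\beta$, provided that no bound is imposed on the size of the data or on the contrast of the conductivity. In the examples $\sigma$ is smooth, the source is continuous and $\sigma(\theta)$ is log-Hölder continuous, yet the temperature blows up on a Cantor set.

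**Keywords:** thermistor problem, $p(x)$-Laplacian, control in coefficients, sharp summability, unbounded solutions

## 1. Introduction

### 1.1. The settings

Let $\Omega\subset\mathbb R^N$, $N\ge3$, be a bounded Lipschitz domain whose boundary is split into a part $\Gamma_D$ of positive surface measure and a possibly empty part $\Gamma_N$. Kogut (2019) considered the problem of steering the temperature $\theta$ of a thermistor to a target $\theta_d\in L^r(\Omega)$ by the choice of its heat conductivity $B$:

$$\text{Minimize}\quad\int_\Omega|\theta-\theta_d|^r\,dx\tag{1}$$

subject to

$$\operatorname{div}(|\nabla u|^{p-2}\nabla u)=\operatorname{div}g\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\tag{2}$$

$$-\operatorname{div}(B\nabla\theta)=|\nabla u|^p\ \text{ in }\Omega,\qquad\theta=0\ \text{ on }\partial\Omega,\tag{3}$$

$$p=\sigma(\theta),\qquad B\in\mathfrak B_{ad},\tag{4}$$

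with the natural boundary condition for $u$ on $\Gamma_N$. Here $g\in L^\infty(\Omega)^N$, the function $\sigma:\mathbb R\to[\alpha,\beta]$ is continuous, and $1<\alpha\le\beta<\infty$. We take $\mathfrak B_{ad}$ to be the set of symmetric matrix fields with eigenvalues in $[m_1,m_2]\subset(0,\infty)$ whose entries have total variation at most $\mu$.

The analysis in Kogut (2019) is carried out for

$$r<\frac N{N-2},\qquad\theta\in W^{1,\gamma}_0(\Omega),\quad\gamma<\frac N{N-1}.\tag{5}$$

It also relies on the inclusion $|\nabla u|^p\in L^{1+\delta}(\Omega)$, for some $\delta>0$, when $p$ is log-Hölder continuous. The same range of $\gamma$ appears in the existence theorem of Zhikov (2011) for a relaxed form of (3).

The ranges (5) use only that the right-hand side of (3) is integrable. There are several reasons to expect much more:

- If $\alpha=\beta$, then $\nabla u$ is locally summable to every power (see Acerbi and Mingione, 2005), so the temperature is locally bounded.
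- For $B=\mathrm{Id}$, Lipschitz $\sigma$, Dirichlet conditions and a small coupling coefficient, Pimentel and Urbano (2020) obtain solutions with continuously differentiable temperature.
- The singular minimizers of Balci, Diening and Surnachev (2023) use a freely prescribed, saddle-shaped exponent which is not log-Hölder continuous. In (4), the exponent must be constant on the isotherms that surround a hot spot, and $u$ itself must supply the heat.

We know of no published solution of (2)–(4) with unbounded temperature. In this paper we construct such solutions and determine, up to the endpoints, how far (5) can be extended.

### 1.2. States and the effective dimension

Let $H$ be the closure, in the norm $\|\nabla\cdot\|_{L^{p(\cdot)}(\Omega)}$, of the smooth functions vanishing on $\Gamma_D$.

**Definition 1** A function $u\in H$ is the *$H$-solution* of (2) if $\int_\Omega(|\nabla u|^{p-2}\nabla u-g)\cdot\nabla\phi=0$ for all $\phi\in H$.

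A function $\theta\in L^1(\Omega)$ is the *duality solution* with source $f\in L^1(\Omega)$ if $\int_\Omega\theta\varphi=\int_\Omega fz$ whenever $\varphi\in L^\infty(\Omega)$ and $z\in H^1_0(\Omega)\cap L^\infty(\Omega)$ solves $-\operatorname{div}(B\nabla z)=\varphi$.

A pair $(u,\theta)$ solving (2)–(4) in these senses is a *state*. It is *regular* if
$$|p(x)-p(y)|\le\frac{k_0}{\log(1/|x-y|)}\qquad\text{for }|x-y|\le\tfrac12 .$$

Regular states are feasible points of the kind assumed to exist in Theorem 1 of Kogut (2019). That paper also admits merely distributional solutions of (3). Our upper bounds concern duality solutions only, while our examples are solutions in both senses.

Denoting conjugate exponents by primes, we define the *effective dimension*
$$s=\min\{N,\ \beta,\ (N-1)\alpha'\}.$$
Note that $s>2$ if and only if $\beta>2$.

### 1.3. Main results

The first theorem covers all states, and also the $\varepsilon\Delta_\beta$-regularizations used by Zhikov and Kogut.

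**Theorem 1** *Let $p:\Omega\to[\alpha,\beta]$ be measurable and $0\le\varepsilon\le1$. Let $u$ solve (2) with the flux $|\nabla u|^{p-2}\nabla u+\varepsilon|\nabla u|^{\beta-2}\nabla u$, as the $H$-solution if $\varepsilon=0$ and in $W^{1,\beta}(\Omega)$ otherwise. Let $B\in\mathfrak B_{ad}$, and let $\theta$ be the duality solution with source $f=|\nabla u|^p+\varepsilon|\nabla u|^\beta$. Then*
$$\int_{\Omega\cap\{|x-x_0|<\rho\}}f\,dx\le C\rho^{N-s}\qquad\text{for all }x_0\in\overline\Omega,\ \rho>0.\tag{6}$$
*If $\beta>2$, then for all $t>0$*
$$|\{\theta>t\}|\le Ct^{-s/(s-2)},\qquad|\{|\nabla\theta|>t\}|\le Ct^{-s/(s-1)}.\tag{7}$$
*If $\beta=2$, then $\|\theta\|_{L^r}\le C(r)$ for all $r<\infty$. If $\beta<2$, then $\|\theta\|_{L^\infty}\le C$. The constants depend only on $\Omega,\Gamma_D,\alpha,\beta,m_1,m_2$ and $\|g\|_{L^\infty}$.*

Our main result shows that the exponents in (7) cannot be raised, even for regular states.

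**Theorem 2** *Let $1<\alpha<\beta$ and $\beta>2$, and let*
$$r>\frac s{s-2},\qquad\gamma>\frac s{s-1},\qquad\delta>0.$$
*For every $\Omega$ and $\Gamma_D$ there exist*

- *a function $\sigma\in C^\infty(\mathbb R;[\alpha,\beta])$ with bounded derivatives and a limit at $+\infty$,*
- *a continuous field $g$ with compact support in $\Omega$,*
- *constants $m_1,m_2,\mu,k_0$, a control $B\in\mathfrak B_{ad}$ and a regular state $(u,\theta)$,*

*such that*
$$\theta\notin L^r(\Omega),\qquad|\nabla\theta|\notin L^\gamma(\Omega),\qquad|\nabla u|^p\notin L^{1+\delta}(\Omega).$$
*The temperature is continuous in $\Omega\setminus\Sigma$ and tends to $+\infty$ at $\Sigma$, where $\Sigma\subset\Omega$ is a Cantor set.*

For $\alpha<\beta$ the sharp thresholds are therefore as follows.

| Position of $[\alpha,\beta]$ | Threshold for $r$ | Threshold for $\gamma$ |
|---|---|---|
| $2<\beta\le N$ | $\beta/(\beta-2)$ | $\beta/(\beta-1)$ |
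| $\alpha\le N\le\beta$ | $N/(N-2)$ | $N/(N-1)$ |
| $N\le\alpha$ | $\dfrac{(N-1)\alpha}{(N-3)\alpha+2}$ | $\dfrac{(N-1)\alpha}{(N-2)\alpha+1}$ |

In particular, the thresholds in (5) are optimal exactly when $\alpha\le N\le\beta$.

**Remark 1** Let $\beta>2$. For $1\le r<s/(s-2)$, estimate (7) and the Rellich theorem show that the temperatures of all states form a relatively compact subset of $L^r(\Omega)$. For $r>s/(s-2)$ and $\alpha<\beta$, the cost (1) can be infinite at a regular state for every target.

Optimality brings no extra summability. If the cost has an exponent below $N/(N-2)$ and $\theta_d$ is the temperature from Theorem 2, then $\theta_d$ is the only optimal temperature.

The example is a self-similar electric circuit. Where the field is strong, a small oscillation of $\sigma$ produces good conductors and good insulators. Each of these phases has to form a closed shell around the hotter region, but a shell has almost no electrical effect where it is very thin. We can therefore wire many small copies of a cell in series and in parallel. Since one function $\sigma$ must serve all cells of a generation, they must all produce comparable heat. This is arranged by giving each cell a switch and setting the switches by a fixed point argument.

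The closest earlier construction is that of Balci, Diening and Surnachev (2020). Their sub- and superdimensional fractals have dimensions $N-q$ and $N-(N-1)q'$ for a base exponent $q$, and they correspond to our parallel and series connections. The replacement of a high-contrast medium by a network is classical; see Borcea and Papanicolaou (1998). In Theorem 1, the case $\beta<N$ of (6) is a Caccioppoli argument. The passage from (6) to (7) follows Hedberg (1972), Adams (1975) and Bénilan et al. (1995); compare Mingione (2007).

## 2. Preliminaries and a priori estimates

### 2.1. On some known results

We use the following facts.

**(F1)** If $p$ is log-Hölder continuous, every compactly supported function in $W^{1,p(\cdot)}$ is a limit of $C_0^\infty$-functions in that space (Diening et al., 2011, Chapter 9).

**(F2)** In a cube with a smaller concentric cube removed, a $W^{1,q}$-function with zero trace on some of the faces is a limit of smooth functions vanishing near those faces (a special case of Brewster et al., 2014).

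**(F3)** Let $a>0$ and $2\le P\le\beta$, with $a$, $1/a$ and $P$ bounded and Lipschitz. A bounded weak solution of $\operatorname{div}(a|\nabla v|^{P-2}\nabla v)=0$ has a locally Hölder continuous gradient. The local Hölder norm depends only on these bounds, $N$, $\sup|v|$ and the distance to the boundary (Fan, 2007). For $q$-harmonic functions, $\sup|v|$ can be replaced by $\|\nabla v\|_{L^q}$.

**(F4)** The duality solution with source $f\ge0$ is a distributional solution, lies in $W_0^{1,\gamma}(\Omega)$ for $\gamma<N/(N-1)$, and satisfies
$$0\le\theta(x)\le C\int_\Omega\frac{f(y)\,dy}{|x-y|^{N-2}},\qquad m_1\int_{\{\theta<k\}}|\nabla\theta|^2\le k\|f\|_{L^1}$$
(Littman, Stampacchia and Weinberger, 1963; Stampacchia, 1965).

### 2.2. Proof of Theorem 1

Let $J$ be the flux. Then $f=J\cdot\nabla u=|J||\nabla u|$ and $|\nabla u|^\alpha\le1+f$. Treating the cases $|\xi|\le|\nabla u|/4$ and $|\xi|>|\nabla u|/4$ separately, we obtain
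$$(J-g)\cdot(\nabla u+\xi)\ge\tfrac12f-C(1+|\xi|^\beta)\qquad\text{for all }\xi\in\mathbb R^N.\tag{8}$$
If $\Phi$ is Lipschitz and $\Phi(x,0)=0$, then $\Phi(x,u)$ is an admissible test function. This follows by approximating $u$ with smooth functions and using weak compactness.

*Step 1.* Testing with $(|u|-k)_+\operatorname{sgn}u$ gives $\int_{A_k}f\le C|A_k|$, where $A_k=\{|u|>k\}$. In particular $\int_\Omega f\le C$, so it suffices to prove (6) for small $\rho$. The Sobolev inequality in $W^{1,1}$ gives $(l-k)|A_l|^{(N-1)/N}\le C|A_k|$ for $l>k$, and Stampacchia's iteration yields $|u|\le C$.

*Step 2.* Let $\eta$ be a standard cut-off between the balls of radii $\rho$ and $2\rho$ about $x_0$. Test with $\eta^\beta u$ and use (8) with $\xi=\beta u\nabla\eta/\eta$. This gives
$$\int_\Omega\eta^\beta f\le C\int_\Omega(\eta^\beta+|\nabla\eta|^\beta)\le C\rho^{N-\beta}.$$
This proves (6) for $\alpha\le N$, because then $s=\min\{N,\beta\}$.

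*Step 3.* Let $\alpha>N$, so that $s=(N-1)\alpha'$ and $u$ is continuous. There is a set $D\subset\Omega$ which contains $\Omega\cap\{|x-x_0|<\rho\}$ and is a bi-Lipschitz image, with uniform constants, of a cube of side $\rho$. Put
$$d=\rho+\operatorname{osc}_Du,\qquad R(x)=d+|x-x_0|,\qquad a=(u(x_0)_+-R)_+,\qquad b=u(x_0)_++R.$$
The functions $a\ge0$ and $b$ are $1$-Lipschitz, and $R\le b-a\le2R$. We test with
$$\phi=\min\Big\{1,\frac{(u-a)_+}{b-a}\Big\}.$$
On $\{a<u<b\}$ we have $\nabla\phi=(\nabla u+\xi)/(b-a)$, where $\xi=-(1-\phi)\nabla a-\phi\nabla b$ and $|\xi|\le1$. Elsewhere $\nabla\phi=0$ a.e. Hence (8) gives
$$\int_{\{a<u<b\}}\frac f{b-a}\,dx\le C\int_\Omega\frac{dx}{|x-x_0|}\le C.$$
The domain of integration contains $D\cap\{u>0\}$, and $b-a\le Cd$ on $D$. Repeating the argument for $-u$, we find that $m:=\int_D(1+f)\le Cd$.

Morrey's inequality and the bound $m\ge c\rho^N$ give $d\le C\rho^{1-N/\alpha}m^{1/\alpha}$. Therefore $m\le C\rho^{(\alpha-N)/(\alpha-1)}=C\rho^{N-s}$.

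*Step 4.* Let $s>2$, and let $\mathcal Mf$ be the maximal function of $f$. Splitting the potential in (F4) at radius $\rho$ and using (6), we get $\theta\le C(\rho^2\mathcal Mf+\rho^{2-s})$. Optimizing in $\rho$ gives $\theta\le C(\mathcal Mf)^{1-2/s}$, and the weak $(1,1)$ inequality gives the first bound in (7). By (F4),
$$|\{|\nabla\theta|>t\}|\le Ckt^{-2}+Ck^{-s/(s-2)},$$
and the choice $k=t^{(s-2)/(s-1)}$ gives the second bound.

If $s=2$, then (6) also holds with any number in $(2,N]$ in place of $s$, which gives every finite $r$. If $s<2$, summation over dyadic annuli shows that the potential is bounded. $\square$

## 3. On a self-similar family of exponents and its properties

### 3.1. The parameters

Fix $r,\gamma,\delta$ as in Theorem 2. The supremum of $\min\{q,(N-1)q'\}$ over $\max\{2,\alpha\}<q<\beta$ equals $s$. We can thus choose $q$ in this interval, and then $\kappa$, so that
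$$2<\kappa<\min\{q,(N-1)q'\},\qquad r>\frac\kappa{\kappa-2},\qquad\gamma>\frac\kappa{\kappa-1}.\tag{9}$$
Fix $d_0>0$ with $[q-d_0,q+d_0]\subset[\max\{2,\alpha\},\beta]$. The symbol $\asymp$ denotes two-sided bounds with constants that depend **only on $N$ and $q$**.

Three more parameters are chosen, in this order: a number $c_0=c_0(N,q)\in(0,1)$ specified in Proposition 1, a small scale ratio $\ell$, and a large contrast $\Lambda>20$. Put
$$n_1=\lceil\ell^{\kappa/q-1}\rceil,\qquad n_2=\lceil\ell^{\kappa/((N-1)q')-1}\rceil,\qquad M=n_1n_2^{N-1},\qquad\lambda=c_0\ell^{-\kappa/q}.$$
By (9),
$$n_1\ell\asymp\ell^{\kappa/q},\qquad(n_2\ell)^{N-1}\asymp\ell^{\kappa/q'},\qquad\ell^\kappa\le M\ell^N\le2^N\ell^\kappa.\tag{10}$$
We take $\ell$ so small that $\ell\max\{n_1,n_2\}<1/8$, $M\ell^{N-1}<1$, and
$$\ell^\kappa(\lambda^q\ell^2)^r>1,\qquad\ell^\kappa(\lambda^q\ell)^\gamma>1,\qquad\ell^\kappa\lambda^{q(1+\delta)}>1.\tag{11}$$
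This is possible by (9), because $c_0$ does not depend on $\ell$. In particular $\lambda^q\ell^2>1$ and $\lambda>1$.

### 3.2. The reference cell

Write $y=(\hat y,y_N)$ and call the last direction vertical. Put
$$Q=(-1,1)^N,\qquad K=[-\tfrac12,\tfrac12]^N,\qquad G=Q\setminus\tfrac23\overline Q.$$
Divide $[-\frac14,\frac14]^N$ into $M$ congruent boxes, with $n_1$ boxes in the vertical direction and $n_2$ in each other direction. Let $z_i$ be their centres and $Q_i=z_i+\ell Q$. Each cube $z_i+2\ell\overline Q$ lies in the interior of its box.

The sets $\{|\hat y-\hat z_i|_\infty\le\ell,\ |y_N|\le\frac14\}$ form $n_2^{N-1}$ *columns*, each containing $n_1$ of the cubes $Q_i$. Let $X$ be the union of the columns and the two frusta
$$\{\tfrac14\le\pm y_N\le\tfrac12,\ |\hat y|_\infty\le|y_N|\}.$$
The set $X$ is compact and connected, and it meets $\partial K$ exactly in the two horizontal faces. Its complement is connected because $N\ge3$. Define the *conductor* and the *insulator* by
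$$\mathcal C=\operatorname{int}X\setminus\bigcup_i\overline{Q_i},\qquad\mathcal I=K\setminus X.$$
The components of $\mathcal C$ have disjoint closures. They are the upper and lower *terminals*, and the *links* between consecutive cubes of a column.

**Definition 2** A *ramp* is a function $\psi=\min\{1,\operatorname{dist}(\cdot,\mathbb R^N\setminus D)/\varrho\}$, where $D$ is a bounded smooth domain with connected boundary and $\varrho$ is smaller than the width of a tubular neighbourhood of $\partial D$. Its *collar* is the set $\{0<\psi<1\}$.

Let a compact connected set have connected complement. Then there is a ramp which equals $1$ near this set and is supported in any prescribed neighbourhood of it. To see this, enclose the complement of the neighbourhood in a closed connected set disjoint from the given one. Separate the two sets by a regular level set of a smooth function, and take for $\partial D$ a component that still separates them.

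We choose the following ramps in turn:

- $\psi_0=1$ near $K$, with $D$ convex;
- $\psi_1=1$ near $X$, supported in the interior of $\{\psi_0=1\}$;
- $\psi_{2,i}=1$ near $\overline{Q_i}$, with disjoint supports in the interior of $\{\psi_1=1\}$.

We take the supports within distance $1/\Lambda$ of $K$, $X$ and $Q_i$ respectively, and so close to these sets that
$$Z=(\operatorname{supp}\psi_0\setminus K)\cup(\operatorname{supp}\psi_1\setminus X)\cup\bigcup_i(\operatorname{supp}\psi_{2,i}\setminus Q_i)\quad\text{satisfies}\quad|Z|\le\Lambda^{-\beta-1}.\tag{12}$$
For a *switch position* $t\in[1,\frac65]$ put
$$\Psi_t(y)=\psi_0(y/t)+\psi_1(y)+\sum_i\psi_{2,i}(y).$$
This function is supported in $\frac23Q$ and equals $3$ near each $\overline{Q_i}$.

Fix $h\in C_0^\infty((\frac14,\frac{11}4))$ with $|h|\le1$, $h=-1$ on $[\frac34,\frac54]$ and $h=1$ on $[\frac74,\frac94]$. The function $h(\Psi_t)$ is smooth, and outside $Z$ it satisfies
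$$h(\Psi_t)=\begin{cases}1&\text{on }\mathcal C,\\-1&\text{on }\mathcal I,\\0&\text{on }Q\setminus K,\text{ if }t=1,\\-1&\text{on }\frac65K\setminus K,\text{ if }t=\frac65.\end{cases}\tag{13}$$
Thus $t=1$ connects the circuit to its surroundings, while $t=\frac65$ wraps it in a thick insulator.

### 3.3. The exponents and the potentials

For finite words $\omega$ in the letters $1,\dots,M$, define $S_\emptyset y=y$ and $S_{\omega i}y=S_\omega(z_i+\ell y)$. We call $S_\omega Q$ a *cell* of generation $|\omega|$. Put
$$E_k=\Lambda^{1/d_0}\lambda^k,\qquad d_k=\frac{\log\Lambda}{\log E_k}.$$
To a family $\mathbf t=(t_\omega)$ of switch positions we assign the exponent
$$p=p_{\mathbf t}=q+\sum_\omega d_{|\omega|}\,h(\Psi_{t_\omega}\circ S_\omega^{-1}).\tag{14}$$
The terms have disjoint supports, so $|p-q|\le d_0$.

Let $u=u_{\mathbf t}$ be the unique minimizer of $\int_Q|\nabla u|^p/p$ among the functions in $W^{1,p(\cdot)}(Q)$ with $u=\pm E_0$ on $\{y_N=\pm1\}$.

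**Lemma 1** *The exponent $p_{\mathbf t}$ is log-Hölder continuous. The map $\mathbf t\mapsto u_{\mathbf t}$ is continuous from the product topology to the weak topology of $W^{1,2}(Q)$.*

**Proof** Let $\rho=|x-y|\le\frac12$. At most two generations contribute to $p(x)-p(y)$, and generation $k$ contributes at most $C(k+1)^{-1}\min\{1,\rho\ell^{-k}\}$. This is at most $C\rho^{1/2}$ if $\ell^k\ge\rho^{1/2}$, and at most $C/\log(1/\rho)$ otherwise.

Let $\mathbf t_n\to\mathbf t$. Since $d_k\to0$, the exponents $p_n$ converge uniformly to $p$. The minimizers $u_n$ are bounded in $W^{1,2}(Q)$. If $v$ is a weak limit of a subsequence, lower semicontinuity gives, along that subsequence,
$$\int_Q\frac{|\nabla v|^p}p\le\liminf\int_Q\frac{|\nabla u_n|^{p_n}}{p_n}\le\int_Q\frac{|\nabla\phi|^p}p$$
for every Lipschitz competitor $\phi$. Such competitors are dense by (F1) and (F2), since $p=q$ in $G$. Hence $v=u_{\mathbf t}$. $\square$

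For $|\omega|=k$ we define on $Q$ the rescaled potential, current and heat source:
$$v_\omega=\frac{u\circ S_\omega}{\ell^kE_k},\qquad J_\omega=\frac{(|\nabla u|^{p-2}\nabla u)\circ S_\omega}{E_k^{q-1}},\qquad f_\omega=J_\omega\cdot\nabla v_\omega=\frac{|\nabla u|^p\circ S_\omega}{E_k^q}.$$
Then $\operatorname{div}J_\omega=0$ in $Q$. Since $E_k^{d_k}=\Lambda$, outside the cubes $z_i+\frac23\ell\overline Q$ we have
$$J_\omega=a|\nabla v_\omega|^{P-2}\nabla v_\omega,\qquad a=\Lambda^{h(\Psi_{t_\omega})},\qquad P=q+d_kh(\Psi_{t_\omega}).\tag{15}$$
In particular $v_\omega$ is $q$-harmonic in $G$. We attach three numbers to each cell:

- $V_\omega$, the mean of $\partial_Nv_\omega$ over $Q\cap\{|\hat y|_\infty>\frac23\}$;
- $I_\omega$, the mean of the vertical component of $J_\omega$ over $Q\cap\{y_N>\frac23\}$;
- $e_\omega=\int_{\frac34Q}f_\omega$.

Note that $V_\emptyset=1$.

## 4. Asymptotic analysis of the cells as $\Lambda\to\infty$

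In the next two lemmas $c_0$ and $\ell$ are fixed. A *sequence of cells* is given by a sequence $\Lambda\to\infty$, together with arbitrary families $\mathbf t$ and words $\omega$ depending on $\Lambda$. We suppress the index of the sequence and pass to subsequences freely.

**Definition 3** A sequence of cells is *framed* if $\int_Qf_\omega$ is bounded and

(a) $\|v_\omega-b^\pm\|_{L^1(\{y_N=\pm1\})}\to0$ for some constants $b^\pm$ depending on $\Lambda$;

(b) $\int_QJ_\omega\cdot\nabla\phi\to0$ for every Lipschitz $\phi$ vanishing on both horizontal faces of $Q$.

A sequence with $\omega=\emptyset$ is framed. Indeed, (a) and (b) hold exactly. Testing with $v_\emptyset-3(|y_N|-\frac23)_+\operatorname{sgn}y_N$ gives $\int_Qf_\emptyset\le C(\int_Qf_\emptyset)^{1/q'}$, which bounds the energy.

The first lemma says that a framed cell behaves like a resistor, whatever it contains.

**Lemma 2** *Let a framed sequence satisfy $(V_\omega,I_\omega,e_\omega)\to(V,I,e)$. Then $b^+-b^-\to2V$, and*
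$$\int_QJ_\omega\cdot\nabla\phi\to2^{N-1}I(\phi^+-\phi^-)\tag{16}$$
*for every Lipschitz $\phi$ with constant values $\phi^\pm$ on $\{y_N=\pm1\}$. Moreover,*
$$IV\ge0,\qquad|I|\asymp|V|^{q-1},\qquad e\le C(N,q)|V|^q.$$

**Proof** The first claim follows from (a) by integrating along vertical lines. Relation (16) holds for $\phi=3(y_N-\frac23)_+$ by the definition of $I_\omega$, and then in general by (b).

Subtract $(b^++b^-)/2$ from $v_\omega$. By (F3) we may assume that $v_\omega\to v$ weakly in $W^{1,q}(G)$ and in $C^1_{loc}(G)$. Then $J_\omega\rightharpoonup J=|\nabla v|^{q-2}\nabla v$ in $L^{q'}(G)^N$, and $v=\pm V$ on the horizontal faces of $Q$.

Take $\eta\in C_0^\infty(Q;[0,1])$ with $\eta=1$ on $\frac34Q$. By (16) and (F2),
$$\int_GJ\cdot\nabla((1-\eta)v)=2^NIV.$$
Testing the equation with $\eta v_\omega$ gives
$$\int_Q\eta f_\omega=-\int_Gv_\omega J_\omega\cdot\nabla\eta\to-\int_GvJ\cdot\nabla\eta.$$
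Combining the two relations, we obtain
$$\int_G(1-\eta)|\nabla v|^q+\lim\int_Q\eta f_\omega=2^NIV.$$
Hence $e\le2^NIV$, and Fatou's lemma gives $\int_G|\nabla v|^q\le2^NIV$. By Jensen's inequality,
$$|V|^q+|I|^{q'}\le C\int_G|\nabla v|^q\le CIV,$$
with $C=C(N,q)$. The remaining claims follow. $\square$

The second lemma describes the circuit. Its constants do not depend on $\ell$, and this is why the final exponents are sharp.

**Lemma 3** *Let $e_\omega$ be bounded along a sequence of cells. Then each of the $M$ sequences $\omega i$ is framed. If $V_{\omega i}\to V_i$ for all $i$, then, with $C=C(N,q)$:*

*(i) $|V_i|\le C|V_j|$ for all $i,j$;*

*(ii) if $t_\omega=\frac65$ along the sequence, then all $V_i=0$;*

*(iii) if $t_\omega=1$ along the sequence, the sequence $\omega$ is itself framed, and $V_\omega\to V$, then $|V_i|\ge|V|/(Cc_0)$ for all $i$.*

**Proof** *Step 1: the leaks vanish.* Where (15) holds,
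$$|\nabla v_\omega|=a^{-1/P}f_\omega^{1/P},\qquad|J_\omega|=a^{1/P}f_\omega^{1/P'},\qquad2\le P\le\beta.$$
By (13), the quantity $\Lambda^{-1/\beta}(1+f_\omega)$ bounds $|\nabla v_\omega|$ on $\mathcal C\setminus Z$ and bounds $|J_\omega|$ on $\mathcal I\setminus Z$. On $Z$, both are at most $\Lambda(1+f_\omega)^{1/\beta'}$. Hölder's inequality and (12) now give
$$\int_{\mathcal C\cup Z}|\nabla v_\omega|+\int_{\mathcal I\cup Z}|J_\omega|=O(\Lambda^{-1/\beta}).\tag{17}$$

*Step 2: the children are framed.* The integral $\int_Qf_{\omega i}\le\lambda^{-q}\ell^{-N}e_\omega$ is bounded. By (17) and the Poincaré inequality, on each component of $\mathcal C$ the function $v_\omega$ differs from its mean by $o(1)$ in $W^{1,1}$. Taking traces gives (a).

A Lipschitz function on $\overline{Q_i}$ that vanishes on the horizontal faces has a Lipschitz extension supported in
$$\{|\hat y-\hat z_i|_\infty\le2\ell,\ |y_N-z_{i,N}|\le\ell\}\subset\overline{Q_i}\cup\mathcal I.$$
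Testing $\operatorname{div}J_\omega=0$ with this extension and using (17) gives (b).

*Step 3: Kirchhoff's laws.* Assume that $I_{\omega i}\to I_i$, and put $W_i=(2\ell)^{N-1}\lambda^{q-1}I_i$. Let $\phi$ be Lipschitz and constant on each component of $\mathcal C$. Denote by $[\phi]_i$ its value above $Q_i$ minus its value below $Q_i$. By (16) and (17),
$$\int_KJ_\omega\cdot\nabla\phi\to\sum_iW_i[\phi]_i.$$
Choose $\phi$ supported in the interior of $K$, equal to $1$ on one link and to $0$ on all other components. The left side vanishes, so $W_i$ is constant along each column. Let $W$ be the sum of these constants over the columns. For general $\phi$ as above, the limit relation becomes
$$\int_KJ_\omega\cdot\nabla\phi\to W(\phi^+-\phi^-),\tag{18}$$
where $\phi^\pm$ now denote the values on the terminals.

By Lemma 2, the mean of $v_\omega$ on the upper terminal minus its mean on the lower terminal converges to a number $U$. In every column, $U=2\ell\lambda\sum V_i$, with the sum taken over that column. The $V_i$ in one column share the same $I_i$, so they have the same sign and comparable size. Using (10), we find
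$$|V_i|\asymp\frac{|U|}{n_1\ell\lambda}\asymp\frac{|U|}{c_0},\qquad WU\ge0,\qquad|W|\asymp(n_2\ell)^{N-1}\Big(\frac{\lambda|U|}{c_0}\Big)^{q-1}\asymp|U|^{q-1}.\tag{19}$$
This proves (i).

*Step 4: the case $t_\omega=\frac65$.* By (13), the argument of Step 1 also gives $\int_{\frac65K\setminus K}|J_\omega|\to0$. Apply (18) to a function supported in $\frac65K$, equal to $1$ on the upper terminal and to $0$ on the other components. We obtain $W=0$, and (19) proves (ii).

*Step 5: the case $t_\omega=1$.* Put $A=Q\setminus K$ and normalize $v_\omega$ as in Lemma 2. Eventually $v_\omega$ is $q$-harmonic near any given compact subset of $A$. We may thus assume that $v_\omega\to v$ in $C^1_{loc}(A)$, where $v\in W^{1,q}(A)$.

On $A\setminus Z$ the gradients are bounded in $L^q$ and the currents in $L^{q'}$. Together with (17), this gives $v_\omega\to v$ in $W^{1,1}(A)$ and $J_\omega\to J=|\nabla v|^{q-2}\nabla v$ in $L^1(A)^N$. Hence $v=\pm V$ on the horizontal faces of $Q$. On the horizontal faces of $K$, the function $v$ takes constant values whose difference is $U$.

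Let $\phi\in W^{1,q}(A)$ vanish on the horizontal faces of $Q$ and take constant values $\phi^\pm$ on those of $K$. We claim that
$$\int_AJ\cdot\nabla\phi=-W(\phi^+-\phi^-).\tag{20}$$
By (F2), we may assume that $\phi$ is Lipschitz and constant near each horizontal face of $K$. Extend it by $\phi^\pm$ on the terminals, by $0$ on the links, and then to a Lipschitz function on $Q$. Now (20) follows from (b) and (18).

Take $\phi=v-Vy_N$. Then $\phi^+-\phi^-=U-V$ and $\int_A\partial_N\phi=-(U-V)$. With $\mathbf n=(0,\dots,0,1)$, monotonicity and (20) give
$$0\le\int_A(J-|V|^{q-2}V\mathbf n)\cdot(\nabla v-V\mathbf n)=-(W-|V|^{q-2}V)(U-V).$$
Therefore $|U|\ge|V|$ or $|W|\ge|V|^{q-1}$. In both cases (19) proves (iii). $\square$

We can now set the switches.

**Proposition 1** *There are positive constants $c_0,c_1,C_1$, depending only on $N$ and $q$, with the following property. For $\ell$ as in Section 3.1 and $\Lambda$ large enough, there is a family $\mathbf t$ such that*
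$$c_1\le|V_\omega|\le1,\qquad e_\omega\le C_1\qquad\text{for every word }\omega.\tag{21}$$

**Proof** Let $C_*\ge1$ dominate the constants $C$ in the statements of Lemmas 2 and 3. Put
$$C_1=2C_*,\qquad c_1=\frac1{2C_*},\qquad c_0=\frac{c_1}{2C_*},\qquad Y_\omega=\max_i|V_{\omega i}|.$$
For large $\Lambda$, the following assertions hold for all $\mathbf t$ and $\omega$.

(A) $e_\emptyset\le C_1$.

(B) If $e_\omega\le C_1$ and $Y_\omega=1$, then all words $\omega i$ satisfy (21).

(C) If $e_\omega\le C_1$ and $t_\omega=\frac65$, then $Y_\omega<1$.

(D) If $\omega$ and its parent, when there is one, satisfy (21), and $t_\omega=1$, then $Y_\omega>1$.

Otherwise one of them would fail along a sequence of cells. For (A), Lemma 2 gives $\lim e_\emptyset\le C_*<C_1$. For (B), the two lemmas give $|V_i|\ge1/C_*>c_1$ and $\lim e_{\omega i}\le C_*$. For (C), Lemma 3(ii) gives $Y_\omega\to0$. For (D), a subsequence is framed, either because $\omega=\emptyset$ or by Lemma 3 applied to the parents. Then Lemma 3(iii) gives $\lim Y_\omega\ge2$. In each case we reach a contradiction.

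Fix such a $\Lambda$. Define a map of the compact convex set $\prod_\omega[1,\frac65]$ into itself by sending each $t_\omega$ to the point of $[1,\frac65]$ nearest to $t_\omega+Y_\omega(\mathbf t)-1$. By Lemma 1 this map is continuous, so the Schauder–Tychonoff theorem gives a fixed point. At this point, $Y_\omega>1$ forces $t_\omega=\frac65$, and $Y_\omega<1$ forces $t_\omega=1$.

The empty word satisfies (21) by (A). If $\omega$ and its ancestors satisfy (21), then (C) and (D) leave only the possibility $Y_\omega=1$. By (B), the children of $\omega$ satisfy (21). Induction completes the proof. $\square$

## 5. Construction of the control and proof of Theorem 2

Fix $\Lambda$ and $\mathbf t$ as in Proposition 1. From now on, the constants $c$ and $C$ may depend on all the fixed parameters, but not on $\omega$.

We may assume that $\overline Q\subset\Omega$. Indeed, the system is invariant under translations and under the scaling
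$$u\mapsto\rho u(\cdot/\rho),\quad\theta\mapsto\rho^2\theta(\cdot/\rho),\quad\sigma\mapsto\sigma(\cdot/\rho^2),\quad g\mapsto g(\cdot/\rho),\quad B\mapsto B(\cdot/\rho).$$

**Lemma 4** *For all $\omega$ and $i$,*
$$\int_{Q_i}f_\omega\ge c,\qquad f_\omega\le C\ \text{ on }\ \tfrac7{10}Q\setminus\bigcup_j(z_j+\tfrac7{10}\ell Q).$$

**Proof** The first bound follows from Jensen's inequality and $|V_{\omega i}|\ge c_1$.

The function $v_\omega$ is $q$-harmonic in $\frac34Q\setminus\frac23\overline Q$, with energy at most $C_1$. By (F3), its oscillation on $\partial(\frac{18}{25}Q)$ is bounded. Testing with truncations shows that the same bound holds in $\frac{18}{25}Q$. We now apply (F3) to (15) in $\frac{18}{25}Q\setminus\bigcup_j(z_j+\frac23\ell\overline Q)$. The Lipschitz norms of $a$, $1/a$ and $P$ are bounded independently of $\omega$, and the second bound follows. $\square$

**Proof of Theorem 2**

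*Step 1: the source.* Take $\chi\in C_0^\infty(Q)$ with $\chi=1$ on $\frac34Q$. Put $\tilde u=\chi u$ and $J=|\nabla u|^{p-2}\nabla u$.

The function $\operatorname{div}(\chi J)=J\cdot\nabla\chi$ is bounded and has zero mean. It therefore equals $\operatorname{div}g_1$ for some $g_1\in W_0^{1,2N}(Q)^N$ (Bogovskii, 1979). Set
$$g=|\nabla\tilde u|^{p-2}\nabla\tilde u-\chi J+g_1.$$
The first two terms cancel in $\frac34Q$, and $u\in C^1(G)$. Hence $g$ is continuous and supported in $\overline Q$.

The field $\chi J-g_1$ is solenoidal and compactly supported in $\Omega$, and $\tilde u\in H$ by Lemma 1 and (F1). Thus $\tilde u$ is the $H$-solution of (2). Put $f=|\nabla\tilde u|^p\in L^1(\Omega)$.

*Step 2: the function $\sigma$.* Let $\Theta_k=E_k^q\ell^{2k}=E_0^q(\lambda^q\ell^2)^k$ and $T_k=3\sum_{j<k}\Theta_j$. Define
$$\theta_*=\sum_\omega\Theta_{|\omega|}\Psi_{t_\omega}\circ S_\omega^{-1},\qquad\sigma(\vartheta)=q+\sum_{k\ge0}d_k\,h\Big(\frac{\vartheta-T_k}{\Theta_k}\Big).$$
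The terms of $\sigma$ have disjoint supports, $\Theta_k$ increases, and $d_k\to0$. So $\sigma$ has the properties stated in the theorem.

The Cantor set $\Sigma=\bigcap_k\bigcup_{|\omega|=k}S_\omega\overline Q$ has measure zero. In a cell $\omega$ of generation $k$, outside its children, we have $\theta_*=T_k+\Theta_k\Psi_{t_\omega}\circ S_\omega^{-1}$. Comparison with (14) gives $p=\sigma(\theta_*)$ in $\Omega\setminus\Sigma$.

Each cell carries $M+2$ collars. Call the components of $\Omega\setminus\Sigma$ that remain after removing all closed collars *rooms*. The function $\theta_*$ is constant in each room. One room is adjacent to $\partial\Omega$. Every other room is a smooth domain bounded by one collar from outside and by one or $M$ collars from inside. We assign it to the cell of its outer collar.

In the variable $y=S_\omega^{-1}x$, the collars and rooms of the cell $\omega$ depend only on $t_\omega$ and the $t_{\omega i}$. They depend smoothly on these parameters, which range over a compact interval, so elliptic estimates on them are uniform in $\omega$. By Lemma 4, applied to $\omega$ and its children, $f_\omega\le C$ on these sets. The function $f$ is also bounded in the room adjacent to $\partial\Omega$.

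*Step 3: the heat flux in the collars.* Let $\psi$ be one of the ramps of the cell $\omega$. Let $\mathcal O$ be its collar and $\nu=-\nabla\psi/|\nabla\psi|$. By Lemma 4 and (21), the enclosed heat $m=\int_{\{\psi=1\}}f_\omega$ lies in $[c,C_1]$. We construct a field $F$ on $\mathcal O$ which has flux $m$ through the inner boundary and satisfies
$$\operatorname{div}F=f_\omega,\qquad F\cdot\nu\ge c,\qquad\|F\|_{W^{1,2N}(\mathcal O)}\le C.\tag{22}$$

Let $F_0=\nabla\Delta^{-1}(f_\omega1_{\mathcal O})$, where $\Delta^{-1}$ is convolution with the fundamental solution. This field is locally bounded in $W^{1,2N}$, and hence in $C^{0,1/2}$, uniformly in $\omega$. Let $F_0^\rho$ be its mollification at scale $\rho$. Then $|F_0-F_0^\rho|\le C\rho^{1/2}$ on $\mathcal O$, and $\operatorname{div}F_0^\rho\ge0$. Put
$$F=F_0-F_0^\rho+b\nu,\qquad\text{where}\quad\partial_\nu b+b\operatorname{div}\nu=\operatorname{div}F_0^\rho.$$
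We solve this ordinary differential equation along the normals, starting from the constant value on the inner boundary that gives $F$ the flux $m$. For small $\rho$ this value is at least $c$. The right-hand side is nonnegative, so $b\ge c$ throughout $\mathcal O$, independently of $\rho$. Fixing one small $\rho$ for all collars, we obtain (22).

In the original variables, set $\mathbf F=\Theta_k\ell^{-k}F\circ S_\omega^{-1}$, where $k=|\omega|$. Then $\operatorname{div}\mathbf F=f$ in every collar. The flux of $\mathbf F$ through either boundary surface of a collar equals the integral of $f$ over the region which that surface encloses.

*Step 4: the temperature.* In each room, solve $-\Delta w=f$ with $-\nabla w\cdot\nu=\mathbf F\cdot\nu$ on the adjacent collars.

In the room adjacent to $\partial\Omega$ we add the condition $w=0$ on $\partial\Omega$. The solution lies in $H^1\cap L^\infty$, and in $W^{2,2N}$ away from $\partial\Omega$. In the other rooms, the Neumann data are compatible by Step 3, and we choose the solution of mean zero. For a room of the cell $\omega$, the function $\Theta_k^{-1}w\circ S_\omega$ is then bounded in $W^{2,2N}$ uniformly in $\omega$.

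Extend each $w$ into the adjacent collars, keeping a bound of the same form. We do this so that $w$ vanishes wherever the ramp differs by at least $\frac18$ from its value in the room. The extensions have disjoint supports, and we denote their sum again by $w$. Put
$$\theta=\theta_*+\zeta w,$$
where $\zeta>0$ is a small constant.

The function $h$ is constant within distance $\frac14$ of each integer. Hence $\sigma(\theta)=\sigma(\theta_*)=p$ as soon as $\zeta|w|\le\Theta_k/8$ for every extension coming from a room of generation $k$. Here the outermost room is counted in generation $0$. This holds for all small $\zeta$. The function $\theta$ is continuous in $\Omega\setminus\Sigma$, is bounded below, and tends to $+\infty$ at $\Sigma$.

*Step 5: the control.* On a collar of the cell $\omega$, the field
$$\xi=-\Theta_k^{-1}\nabla_y(\theta\circ S_\omega)=|\nabla\psi|\,\nu+O(\zeta)$$
is bounded in $W^{1,2N}$. By (22), $F\cdot\xi\ge c$ if $\zeta$ is small. We fix such a $\zeta$. Following a standard device (compare Iwaniec and Sbordone, 2001), we define
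$$B\circ S_\omega=\frac{F\otimes F}{F\cdot\xi}+\mathrm{Id}-\frac{\xi\otimes\xi}{|\xi|^2}\ \text{ in the collars},\qquad B=\zeta^{-1}\mathrm{Id}\ \text{ in the rooms}.$$
The first matrix is symmetric and maps $\xi$ to $F$. Its quadratic form is nonnegative and vanishes only at vectors that are parallel to $\xi$ and orthogonal to $F$, that is, only at $0$. The pairs $(F,\xi)$ lie in a compact subset of $\{F\cdot\xi>0\}$. Hence the eigenvalues of $B$ lie in an interval $[m_1,m_2]\subset(0,\infty)$.

A collar of generation $k$ contributes at most $C\ell^{k(N-1)}$ to the total variation of $B-\zeta^{-1}\mathrm{Id}$, including the jumps across its boundary. There are $(M+2)M^k$ such collars, and $M\ell^{N-1}<1$. Thus $B\in\mathfrak B_{ad}$ for a finite $\mu$.

*Step 6: the heat equation.* The field $-B\nabla\theta$ equals $\mathbf F$ in the collars and $-\nabla w$ in the rooms, and the normal components agree on the interfaces. Therefore $-\operatorname{div}(B\nabla\theta)=f$ in $\Omega\setminus\Sigma$.

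Let $L_k=T_k+\Theta_k/2$. The level set $\{\theta=L_k\}$ consists of the middle surfaces of the outer collars of generation $k$, and $\min\{\theta,L_k\}\in H_0^1(\Omega)$. For $\varphi$ and $z$ as in Definition 1, Green's formula gives
$$\int_\Omega\min\{\theta,L_k\}\,\varphi=\int_{\{\theta<L_k\}}fz+\int_{\{\theta=L_k\}}z\,\mathbf F\cdot\nu\,d\mathcal H^{N-1}.$$
Since $\mathbf F\cdot\nu>0$, the last term is at most $\|z\|_{L^\infty}\int_{\{\theta>L_k\}}f$ in absolute value, and this tends to zero.

Taking $\varphi=1$ and using monotone convergence, we see that $\theta\in L^1(\Omega)$. Letting $k\to\infty$ for general $\varphi$ then shows that $\theta$ is the duality solution. So $(\tilde u,\theta)$ is a state, and it is regular by Lemma 1.

*Step 7: the failure of summability.* Consider the images of $\{\frac14<\psi_1<\frac34\}$ in the cells of generation $k$. By (10), their total measure is at least $c\ell^{\kappa k}$. On them $w=0$, $\theta\ge\Theta_k$ and $|\nabla\theta|\ge c\Theta_k\ell^{-k}$. By Lemma 4, the mean of $f$ over each cell of generation $k$ is at least $cE_k^q$. Consequently, for every $k$,
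$$\int_\Omega\theta^r\ge c\big[\ell^\kappa(\lambda^q\ell^2)^r\big]^k,\qquad\int_\Omega|\nabla\theta|^\gamma\ge c\big[\ell^\kappa(\lambda^q\ell)^\gamma\big]^k,\qquad\int_\Omega f^{1+\delta}\ge c\big[\ell^\kappa\lambda^{q(1+\delta)}\big]^k.$$
By (11), all three integrals are infinite. $\square$

**Remark 2** The self-similar set $\Sigma$ has Hausdorff dimension $\log M/\log(1/\ell)\ge N-\kappa$. If $r$ and $\gamma$ are large, (9) allows $\kappa$ to be close to $2$. So whenever $\alpha<\beta$ and $\beta>2$, the temperature of a regular state can blow up on a set of dimension arbitrarily close to $N-2$. By (F4), such a set is polar, so its dimension cannot exceed $N-2$.

## 6. Conclusion

For $N\ge3$ and $\alpha<\beta$, the worst possible summability of the temperature of a state is governed by the number $s$. The temperature is always bounded if $\beta<2$, and it can be unbounded if $\beta>2$, however short the interval $[\alpha,\beta]$ is. For $\beta>2$, neither smoothness of $\sigma$ nor log-Hölder continuity of $\sigma(\theta)$ raises the thresholds $s/(s-2)$ and $s/(s-1)$. In that range there is also no exponent $\delta>0$ of higher integrability common to all regular states.

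In our examples, $\sigma$, $g$ and the constants $m_2/m_1$, $\mu$, $k_0$ depend on $r$, $\gamma$ and $\delta$. We do not determine the thresholds for a fixed contrast $m_2/m_1$, and in particular for $B=\mathrm{Id}$. We also leave open whether the weak-type bounds (7) hold in the strong form, and whether the temperature is bounded when $\beta=2$.

## References

Acerbi, E. and Mingione, G. (2005) Gradient estimates for the $p(x)$-Laplacean system. *J. Reine Angew. Math.* **584**, 117–148.

Adams, D. R. (1975) A note on Riesz potentials. *Duke Math. J.* **42**, 765–778.

Balci, A. Kh., Diening, L. and Surnachev, M. (2020) New examples on Lavrentiev gap using fractals. *Calc. Var. Partial Differential Equations* **59**, 180.

Balci, A. Kh., Diening, L. and Surnachev, M. (2023) Scalar minimizers with maximal singular sets and lack of Meyers property. *arXiv:2312.15772*.

Bénilan, P., Boccardo, L., Gallouët, T., Gariepy, R., Pierre, M. and Vázquez, J. L. (1995) An $L^1$-theory of existence and uniqueness of solutions of nonlinear elliptic equations. *Ann. Scuola Norm. Sup. Pisa* **22**, 241–273.

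Bogovskii, M. E. (1979) Solution of the first boundary value problem for the equation of continuity of an incompressible medium. *Soviet Math. Dokl.* **20**, 1094–1098.

Borcea, L. and Papanicolaou, G. C. (1998) Network approximation for transport properties of high contrast materials. *SIAM J. Appl. Math.* **58**, 501–539.

Brewster, K., Mitrea, D., Mitrea, I. and Mitrea, M. (2014) Extending Sobolev functions with partially vanishing traces from locally $(\varepsilon,\delta)$-domains and applications to mixed boundary problems. *J. Funct. Anal.* **266**, 4314–4421.

Diening, L., Harjulehto, P., Hästö, P. and Růžička, M. (2011) *Lebesgue and Sobolev Spaces with Variable Exponents.* Springer, Heidelberg.

Fan, X. (2007) Global $C^{1,\alpha}$ regularity for variable exponent elliptic equations in divergence form. *J. Differential Equations* **235**, 397–417.

Hedberg, L. I. (1972) On certain convolution inequalities. *Proc. Amer. Math. Soc.* **36**, 505–510.

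Iwaniec, T. and Sbordone, C. (2001) Quasiharmonic fields. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **18**, 519–572.

Kogut, P. I. (2019) On optimal and quasi-optimal controls in coefficients for multi-dimensional thermistor problem with mixed Dirichlet-Neumann boundary conditions. *Control and Cybernetics* **48** (1).

Littman, W., Stampacchia, G. and Weinberger, H. F. (1963) Regular points for elliptic equations with discontinuous coefficients. *Ann. Scuola Norm. Sup. Pisa* **17**, 43–77.

Mingione, G. (2007) The Calderón–Zygmund theory for elliptic problems with measure data. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* (5) **6**, 195–261.

Pimentel, E. A. and Urbano, J. M. (2020) Existence and improved regularity for a nonlinear system with collapsing ellipticity. *arXiv:2007.08462*.

Stampacchia, G. (1965) Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier* **15**, 189–258.

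Zhikov, V. V. (2011) On variational problems and nonlinear elliptic equations with nonstandard growth conditions. *J. Math. Sci.* **173** (5), 463–570.
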